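# Block-sparse Recovery without the Kernels: Matrix–Vector Complexity under Kernel Block RIP

Claude

*Autonomous unpublished manuscript*

## Abstract

Garg and Khandekar showed that under kernel block RIP a block-sparse vector can be recovered with logarithmically many matrix–vector products, once the Gram matrices of the blocks have been inverted. We show how far this preprocessing can be reduced. Let the matrix have $k$ blocks of $d$ columns, each block with singular values in $[1,\kappa]$. Fix $\kappa$ and a bound $\delta$ on the isometry constant. For sparsity $s$, isometry order $3s$ and any integer $2\le j\le\delta\kappa/150$, every adaptive randomized algorithm needs $\min\{d,k/s^2\}^{1-1/j}$ products, up to a factor polylogarithmic in $k$. For $\delta<(\sqrt5-1)/2$ we give an algorithm that reaches constant accuracy with $O(\min\{d,k\}^{1-1/O_\delta(\kappa)}\log k)$ products. For $s=1$ and isometry order 2 we determine the exponent exactly. It is $1-1/j$ whenever $j<\operatorname{artanh}(\delta)/\operatorname{artanh}(1/\kappa)<j+1$ for an integer $j\ge1$.

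## 1 Introduction

Let $\Phi$ be a real matrix whose columns are split into blocks $\Phi_1,\dots,\Phi_k$ of $d$ columns each. We are given $y=\Phi x^*$, where $x^*$ vanishes outside $s$ blocks, and we wish to find $x^*$.

Garg and Khandekar [7] introduced the kernel block restricted isometry property (KB-RIP) for this problem. It constrains the interactions between blocks and ignores the conditioning within a block. Their algorithm, Block IHT, converges geometrically under KB-RIP and multiplies once by $\Phi$ and once by $\Phi^\top$ per iteration. Before it starts, however, it forms and inverts all the kernels $K_i=\Phi_i^\top\Phi_i$.

When $\Phi$ is available only as a routine for multiplication, the kernels must be paid for in products too. One might expect them to be unnecessary when every block has bounded condition number. Indeed, if the support is known, conjugate gradients then reaches constant accuracy in a constant number of products.

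We prove that this expectation fails. At a fixed block condition number and an arbitrarily small fixed isometry constant, recovery can require $d^{0.99}$ products, although a constant number suffices when the kernels are supplied. The bound is unconditional and holds for noiseless data in exact arithmetic.

We also show that a number of products sublinear in $d$, times $\log k$, is enough at every fixed condition number under the order-$3s$ hypothesis of [7]. For one active block the two bounds agree up to logarithms. As the condition number grows, the exponent passes through $0,\frac12,\frac23,\frac34,\dots$ at explicit thresholds.

Section 2 gives definitions and earlier work. Section 3 states the results, Section 4 evaluates some thresholds, and Section 5 concludes. The main proofs follow the references as supplementary material.

## 2 Preliminaries and Related Work

### 2.1 Kernel block RIP

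Write $\|x\|_K^2=\sum_i\|\Phi_ix_i\|^2$. Norms without a subscript are Euclidean or spectral.

**Definition 2.1 (KB-RIP [7])** *The constant $\delta^{\mathcal B}_t$ is the least $\delta$ such that $(1-\delta)\|x\|_K^2\le\|\Phi x\|^2\le(1+\delta)\|x\|_K^2$ for every $x$ supported on at most $t$ blocks.*

Let $\phi=(1+\sqrt5)/2$. Theorem 3.2 of [7] gives geometric convergence of Block IHT when $\delta^{\mathcal B}_{3s}<1/\phi$. See also [15] for the scalar case.

### 2.2 The matrix–vector model

An algorithm receives $y$ and the parameters. It may request *right products* $\Phi v$ and *left products* $\Phi^\top w$ for arbitrary, adaptively chosen vectors. Answers are exact, and all other computation is free.

**Definition 2.2 (Complexity)** *Given $k,d,s,\delta,\kappa$ and an order $t$ with $2s\le t\le k$, call an instance admissible if*

- *$\delta_t^{\mathcal B}\le\delta$;*
- *all $d$ singular values of every $\Phi_i$ lie in $[1,\kappa]$;*
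- *$y=\Phi x^*$ for an $s$-block-sparse $x^*$.*

*Let $Q(t)$ be the least number of products with which a randomized algorithm, on every admissible instance, returns $x$ with $\|x-x^*\|\le\frac12\|x^*\|$ with probability at least $2/3$.*

The number of rows is unrestricted. Unless stated otherwise, constants depend only on $\delta,\kappa$ and an integer $j$, and never on $k,d,s$.

### 2.3 Earlier work

Braverman et al. [3] and Dereziński, Epperly and Meyer [6] proved matrix–vector lower bounds for linear systems. At fixed condition number and accuracy such bounds are necessarily constant. Lin, Mirrokni and Woodruff [12] proved a condition-number barrier for sparse least squares, which concerns polynomial time and rests on a complexity hypothesis. We know of no earlier polynomial lower bound on products for block-sparse recovery at fixed conditioning.

The closest antecedent of our algorithm is due to Kong and Valiant [10]. They estimate the variance explained by a linear model from sublinearly many samples, using moments and polynomial approximation. We combine their idea with the deflation used in trace and diagonal estimation [13, 2].

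For the lower bound we use Chebyshev moment matching, which is classical and appears for query problems in [5, 6]. Our interpolation and martingale estimates are related in spirit to work on Fourier growth [1, 8].

### 2.4 Chebyshev polynomials

For $\kappa>1$ put
$$\rho_j=\tanh\big(j\operatorname{artanh}(1/\kappa)\big),\qquad E_j=\frac{1-\rho_j^2}{1+\rho_j^2}\le2e^{-2j/\kappa}.$$

**Lemma 2.1** *(a) For $j\ge1$, some polynomial $p$ of degree $j-1$ satisfies $|1-\lambda p(\lambda)|\le E_j$ on $[1,\kappa^2]$.*

*(b) For $j\ge2$ there are symmetric tridiagonal matrices $J_\pm$, indexed by $0,\dots,\lfloor j/2\rfloor$, with spectra in $[1,\kappa^2]$. They agree in all entries $(a,b)$ with $a+b<j-1$, and*
$$(J_+)_{01}\ne0,\qquad (J_-^{-1})_{00}=\rho_j^2\,(J_+^{-1})_{00}.$$

**Proof.** Let $1-\lambda p(\lambda)$ be the degree-$j$ Chebyshev polynomial of $[1,\kappa^2]$, normalized to equal 1 at 0. Its maximum modulus on the interval is $1/\cosh(2j\operatorname{artanh}(1/\kappa))=E_j$. This gives (a).

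It takes the values $E_j,-E_j,\dots$ at $j+1$ nodes. The divided difference on these nodes has alternating weights and annihilates polynomials of degree below $j$. So there are probability measures $\mu_\pm$, on the nodes with value $\pm E_j$, whose moments agree through degree $j-1$. Integrating $p$ gives
$$(1-E_j)\int\lambda^{-1}d\mu_+=(1+E_j)\int\lambda^{-1}d\mu_-.$$
Let $J_\pm$ be their Jacobi matrices, appending a diagonal entry 1 to $J_-$ when $j$ is even. Entry $(a,b)$ of a Jacobi matrix depends only on the moments through degree $a+b+1$. Finally $(J_+)_{01}\neq0$, because $\mu_+$ has at least two atoms. ∎

## 3 Our Results

### 3.1 A lower bound at every sparsity

**Theorem 3.1** *Fix $\delta\in(0,1)$, an integer $j\ge2$ and $\kappa\ge150j/\delta$. There is a constant $C$ such that, for all $d,s$ and $k\ge3s$,*
$$Q(3s)\ \ge\ \frac{\min\{d,\,k/s^2\}^{1-1/j}}{(C\log k)^C}.$$

The required $\kappa$ does not depend on $s$. With $\delta=0.1$, say, the instances satisfy the hypotheses of both recovery theorems of [7]. When $k\ge s^2d$, the hard matrices consist of one fixed row and $O(sd)$ Gaussian rows with an unknown covariance.

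### 3.2 The exact exponent for one active block

**Theorem 3.2** *Let $s=1$ and $n=\min\{d,k\}$. Fix $\delta\in(0,1)$, $\kappa>1$ and an integer $j\ge1$. There is a constant $C$ such that:*

*(a) if $\delta<\rho_{j+1}$, then $Q(2)\le Cn^{1-1/j}\log k$;*

*(b) if $\delta>\rho_j$, then $Q(2)\ge n^{1-1/j}/(C\log k)^C$.*

Thus the exponent is exactly $1-1/j$ when $\rho_j<\delta<\rho_{j+1}$. The change from logarithmic to polynomial complexity occurs at $\delta=\rho_2=2\kappa/(\kappa^2+1)$.

### 3.3 Block IHT without the kernels

Let $p$ be the degree-$j$ polynomial from Lemma 2.1(a).

**Algorithm 1** *Kernel-free Block IHT*

Start with $x=0$ and repeat $t$ times:

1. Compute $g=\Phi^\top(y-\Phi x)$.
2. For all $i$, estimate $x_i^\top K_ix_i+2x_i^\top g_i+g_i^\top p(K_i)g_i$ using Lemma A.1.
3. Let $T$ contain the $s$ blocks with the largest estimates.
4. Replace $x_i$ by an approximation of $x_i+p(K_i)g_i$ for $i\in T$, and by 0 otherwise.

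**Theorem 3.3** *Fix $\delta<1/\phi$. There are $\alpha<1$ and $C_\delta$, depending only on $\delta$, with the following property. Fix $\kappa>1$ and put $j=\lceil C_\delta\kappa\rceil$. On instances admissible at order $3s$, Algorithm 1 can be implemented with*
$$O\big(t\,\min\{d,k\}^{1-1/j}\log(kt)\big)$$
*products so that $\|x-x^*\|\le10\kappa\alpha^t\|x^*\|$ with probability at least $2/3$.*

So for fixed $0<\delta<1/\phi$, large fixed $\kappa$ and $k\ge s^2d$, we have $Q(3s)=d^{1-\Theta_\delta(1/\kappa)}$ up to factors polylogarithmic in $k$.

## 4 Numerical Values

The table evaluates Theorem 3.2 at $\delta=0.4$, which meets the condition $\delta_2^{\mathcal B}<\sqrt2-1$ of [7]. The rounded thresholds come from the formula $\kappa=\coth(\operatorname{artanh}(\delta)/j)$. No experiments are involved.

| Block condition bound $\kappa$ | Products, up to powers of $\log k$ |
|---|---|
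| below 4.79 | $1$ |
| 4.80 to 7.12 | $n^{1/2}$ |
| 7.13 to 9.47 | $n^{2/3}$ |
| 9.48 to 11.82 | $n^{3/4}$ |

## 5 Conclusions

KB-RIP is insensitive to the conditioning of the blocks, but the number of products needed for recovery is not. In the worst case, the preprocessing in Block IHT can be made sublinear and cannot be made polylogarithmic.

Some gaps remain. We determine the exact exponent only for $s=1$, and not at the thresholds $\delta=\rho_j$. For general $s$, our bounds differ in the constant multiplying $1/\kappa$, and also in their dependence on $s$ when $k<s^2d$.

---

# Supplementary Material

## A Upper Bounds

**Lemma A.1** *Suppose all blocks have norm at most $\kappa$, and put $n=\min\{d,k\}$. Fix $j\ge1$ and $\epsilon>0$. Given vectors $g_1,\dots,g_k$, one can estimate all $g_i^\top K_i^hg_i$, $h\le j$, within $\epsilon\|g_i\|^2$, with failure probability $\beta\le\frac12$, using $O_\epsilon(n^{1-1/j}\log(k/\beta))$ products.*

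**Proof.** We give two ways to turn vectors $v_i$ into unbiased estimates $v_i'$ of $K_iv_i$, simultaneously for all $i$, with $O(r)$ products. By rescaling each block, assume $\|v_i\|=1$.

*Gaussian step.* Average $\Phi_i^\top ww^\top\Phi_iv_i$ over $r$ standard Gaussian vectors $w$. The variance is $O(1/r)$ in each unit direction and $O(d/r)$ in total.

*Deflated step.* Let $U$ have columns $\Phi_iv_i$. A product with $U$ or $U^\top$ costs one product with $\Phi$ or $\Phi^\top$. Let $P$ project onto the span of the images under $U$ of $2r$ Gaussian vectors, with $r\ge2$. Theorem 10.6 of [9] gives
$$\mathbb E\|(I-P)U\|=O(\|U\|_F/\sqrt r).$$
Hence $\|(I-P)U\|^2=O(k/r)$, except with probability $1/(10j)$. Draw $r$ uniform sign vectors $\sigma^a\in\{\pm1\}^k$ and set
$$v_i'=\Phi_i^\top P\Phi_iv_i+\frac1r\sum_a\sigma^a_i\,\Phi_i^\top(I-P)U\sigma^a.$$
The first term is obtained from left products with an orthonormal basis of the range of $P$. The estimate is unbiased and has total variance $O(k/r)$. When the deflation succeeds, its variance in each unit direction is $O(k/r^2)$.

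Now take unit $g_i$ and $v^{(0)}=g$. Make $h-1$ steps, Gaussian if $n=d$ and deflated otherwise, followed by one Gaussian step. With $\nu=1+n/r$ we have $\mathbb E\|v_i^{(a)}\|^2=O(\nu^a)$ for $a<h$. The error is a sum of martingale differences:
$$g_i^\top v_i^{(h)}-g_i^\top K_i^hg_i=\sum_{a=1}^h\big\langle K_i^{h-a}g_i,\ v_i^{(a)}-K_iv_i^{(a-1)}\big\rangle.$$
After discarding terms whose deflation failed, its variance is $O(\nu^{h-1}/r)$. Take $r$ to be a large constant times $n^{1-1/j}$. Each estimate is then accurate with probability at least $3/4$. Medians of $O(\log(k/\beta))$ repetitions finish the proof. ∎

**Proof of Theorem 3.2(a).** Normalize $\|y\|=1$ and put $g=\Phi^\top y$. The number $g_i^\top K_i^{-1}g_i$ is the squared length of the projection of $y$ onto the range of $\Phi_i$. It equals 1 for the active block. It is at most $\delta^2$ for the others, because $\delta_2^{\mathcal B}$ is the largest cosine between two block ranges.

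So $g_i^\top p(K_i)g_i$ is at least $1-E_{j+1}$ for the active block and at most $(1+E_{j+1})\delta^2$ otherwise. These values are separated by a constant when $\delta<\rho_{j+1}$. Lemma A.1 identifies the block, and conjugate gradients on that block takes $O(1)$ further products. ∎

**Proof of Theorem 3.3.** Let $\epsilon>0$ be small in terms of $\delta$, and choose $C_\delta$ so that $E_{j+1}\le\epsilon^2/2$. The constants in the terms $O(\epsilon)$ below are absolute.

Let $S$ be a set of $s$ blocks supporting $x^*$. In one iteration put
$$e=\|x-x^*\|_K,\quad u_i=K_i^{-1}g_i,\quad \hat x=x+u,\quad w=\hat x-x^*.$$
In the coordinates $K_i^{1/2}x_i$, KB-RIP on $S\cup T\cup\operatorname{supp}x$ gives $\|w_{S\cup T}\|_K\le\delta e$ and $\|u_{S\cup T}\|_K\le2e$.

By Lemma A.1, with probability at least $1-1/(10t)$, step 2 estimates every $\|\hat x_i\|_K^2$ within $\epsilon^2(\|x_i\|_K^2+\|u_i\|_K^2)$. The square roots of the positive parts then have error at most $\epsilon(\|\hat x_i\|_K+2\|u_i\|_K)$.

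Let $a=\|w_{S\setminus T}\|_K$ and $b=\|w_{T\setminus S}\|_K$. The choice of $T$ gives $\|\hat x_{S\setminus T}\|_K\le b+O(\epsilon)e$, and therefore
$$\|x^*_{S\setminus T}\|_K\le a+b+O(\epsilon)e.$$
We have $\|\hat x_T-x^*\|_K^2=\|w_T\|_K^2+\|x^*_{S\setminus T}\|_K^2$ and $(a+b)^2+b^2\le\phi^2(a^2+b^2)$. It follows that
$$\|\hat x_T-x^*\|_K\le(\phi\delta+O(\epsilon))e.$$

In step 4, evaluate $p$ by Horner's rule. Replace each multiplication by $\bigoplus_{i\in T}K_i$ with an average of $O(1)$ fresh copies of $\Theta\Phi_T^\top\Phi_T\Theta$, where $\Theta$ gives each block a random sign. Each copy is unbiased and has norm at most $2\kappa^2$. So enough copies compute $u_T$ with expected error at most $\epsilon\|u_T\|_K$.

Thus, while step 2 succeeds, the expected error contracts by $\alpha=\phi\delta+O(\epsilon)<1$. Markov's inequality and $\|v\|\le\|v\|_K\le\kappa\|v\|$ complete the proof. ∎

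## B The Hard Instances

Each block contains a short chain of correlated columns. The start of the chain is visible, and the rest is hidden by a random rotation. Active blocks differ from the others only far along the chain.

### B.1 A general construction

Fix a constant $\ell$ and a positive definite tridiagonal matrix $\Sigma$ indexed by $0,\dots,\ell$. Let $\Gamma$ be positive semidefinite, indexed by $[s]\times\{0,\dots,\ell\}$, and invariant under permutations of $[s]$. Call $a$ the *depth* of the index $(i,a)$. Obtain $\Gamma'$ from $\Gamma$ by replacing the first diagonal block with $\Sigma$ and zeroing the other entries in its rows and columns.

We require the following for a constant $A$.

- **(H1)** Every row of $\Gamma$ has absolute sum at most $A$. Entries joining depths that differ by more than one are zero.
- **(H2)** The entries of $\Gamma'-\Gamma$ have total absolute sum at most $A$. Entries joining depths $a,b$ with $a+b<j-1$ are zero.
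- **(H3)** $\Gamma'$ is invertible, and the diagonal entries of its inverse are at most $A$.
- **(H4)** $\Gamma$ has a null vector $(w,\dots,w)$ with $w_0\ne0$. Deleting a suitable index of positive depth leaves a matrix $\succeq I/(As)$.

Choose a uniform $s$-subset $S\subset[k]$. Let $M$ be a large constant times $sd$, and let $D=d-\ell-1$. Draw $M\times(\ell+1)$ matrices $\Xi_i$ with independent centered Gaussian rows. The matrix $\Xi_S=[\Xi_i]_{i\in S}$ has row covariance $\Gamma$. Every other $\Xi_i$ is independent and has row covariance $\Sigma$.

Independently draw standard Gaussian $M\times D$ matrices $Z_i$ and Haar matrices $O_i\in O(d-1)$. For a given $\beta>0$ define
$$X_i=[\Xi_i,Z_i](1\oplus O_i),\qquad \Phi_i=\begin{pmatrix}\beta e_0^\top\\X_i/\sqrt M\end{pmatrix},\qquad y=(1,0,\dots,0)^\top.$$

By (H4), $y=\Phi x^*$ for a vector $x^*$ supported on $S$ whose blocks have equal norms. Its $i$th block is a common multiple of $(1\oplus O_i)^\top(w,0)$. A product with $\Phi$ or $\Phi^\top$ is equivalent to one with $X=[X_1,\dots,X_k]$ or $X^\top$.

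**Proposition B.1** *Assume (H1)–(H4) with $j\ge2$. There is a constant $C$ with the following property. If $d\le k/s^2$ and $1\le r\le d^{1-1/j}/(C\log k)^C$, then every deterministic algorithm using $r$ products achieves $\|x-x^*\|\le\frac12\|x^*\|$ with probability at most $1/10$.*

We prove this in Section C. To deduce the theorems, it suffices to choose $\Sigma,\Gamma,\beta$ so that a fixed multiple of $\Phi$ is admissible with probability at least $0.99$. The remaining cases reduce to the proposition as follows.

- A randomized algorithm becomes deterministic on fixing its random choices.
- If $d>k/s^2$, build blocks of size $\lfloor k/s^2\rfloor$ and pad them with orthonormal columns supported on new rows.
- If the claimed bound is at most 1, it is trivial: $\Phi$ and $-\Phi$ cannot be distinguished without a product.

Let $\bar G$ be the expectation of $\Phi^\top\Phi$ given $S$ and the rotations. We may assume $d\ge\log k$. For any fixed $\zeta>0$, the standard bounds on Gaussian singular values and a union bound allow us to choose $M=O(sd)$ so that, with probability at least $0.99$,
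$$(1-\zeta)\bar G_{TT}\preceq\Phi_T^\top\Phi_T\preceq(1+\zeta)\bar G_{TT}\quad\text{for all }|T|\le3s.\tag{1}$$
After the rotations are undone, $\bar G$ is the direct sum of a matrix on the chain coordinates and an identity matrix.

### B.2 Proof of Theorem 3.1

Put $\ell=\lfloor j/2\rfloor$, $\zeta=\delta/20$ and $\gamma=\zeta^2/(3\ell+3)$. Let $L$ be the path Laplacian, so that $v^\top Lv=\sum_{a<\ell}(v_a-v_{a+1})^2$. The matrix $L_h=L+he_\ell e_\ell^\top$ satisfies
$$(L_h^{-1})_{ab}=1/h+\ell-\max(a,b).\tag{2}$$
Take
$$\beta=\sqrt{\gamma/s},\qquad\Sigma=L_1,\qquad\Gamma=I_s\otimes L+\gamma\big(I_s-\tfrac1s\mathbf1\mathbf1^\top\big)\otimes e_\ell e_\ell^\top.$$

Conditions (H1) and (H2) are immediate, since $2\ell\ge j-1$. The all-ones vector is a null vector of $\Gamma$.

Deleting one row and column of $I_s-\mathbf1\mathbf1^\top/s$ leaves a matrix with inverse $I+\mathbf1\mathbf1^\top$. Thus $v_{1,\ell}=0$ implies $v_{i,\ell}^2\le(2/\gamma)v^\top\Gamma v$ for all $i$. Also $(v_{i,a}-v_{i,\ell})^2\le\ell\,v^\top\Gamma v$. Every squared coordinate of such a $v$ is therefore $O(v^\top\Gamma v)$. This proves (H3) and (H4).

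Let $N_i=L_\gamma$ for $i\in S$ and $N_i=L_1$ otherwise, and put $N=\bigoplus N_i$. On the chain coordinates,
$$\bar G=N+bb^\top-cc^\top,$$
where $b_i=\beta e_0$ for all $i$, and $c_i=\beta e_\ell$ for $i\in S$ and $c_i=0$ otherwise. On any $3s$ blocks, (2) gives
$$\|N^{-1/2}c\|\le1,\qquad\|N^{-1/2}(b-c)\|^2\le3\gamma(\ell+1)=\zeta^2.$$
So $\bar G$ lies between $(1\pm3\zeta)N$ there. Extend $N$ by the identity on the other coordinates. By (1), $\Phi_T^\top\Phi_T$ lies between $(1\pm5\zeta)N_{TT}$. Applying this also to single blocks yields
$$\delta^{\mathcal B}_{3s}\le\frac{1+5\zeta}{1-5\zeta}-1\le\delta.$$

The eigenvalues of $N$ are at most 5 and at least $1/\operatorname{tr}L_\gamma^{-1}\ge\zeta^2/(6j^2)$. Hence any two block singular values have ratio at most $\sqrt{50}\,j/\zeta\le150j/\delta$, and a fixed rescaling makes the instance admissible. ∎

### B.3 Proof of Theorem 3.2(b)

The case $j=1$ is trivial. For $j\ge2$, choose $1<\kappa'<\kappa$ for which the corresponding value $\rho$ of $\rho_j$ is still below $\delta$. Take $J_\pm$ from Lemma 2.1 with $\kappa'$, and set
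$$\beta^2=1/(J_+^{-1})_{00},\qquad\Gamma=J_+-\beta^2e_0e_0^\top,\qquad\Sigma=J_--\beta^2e_0e_0^\top.$$

Since $\beta^2(J_-^{-1})_{00}=\rho^2<1$, we have $\Sigma\succ0$. The matrix $\Gamma$ is positive semidefinite, with kernel spanned by $w=J_+^{-1}e_0$. Here $w_0>0$, and $w$ has another nonzero coordinate because $(J_+)_{01}\ne0$. So (H1)–(H4) hold.

On the chain coordinates, $\bar G$ has diagonal blocks $J_\pm$ and off-diagonal blocks $\beta^2e_0e_0^\top$. The largest cosine between the active block and another block is thus $\rho$. Between two inactive blocks it is $\rho^2$. For small $\zeta$, (1) shows that $\Phi/\sqrt{1-\zeta}$ is admissible at order 2. ∎

## C Proof of Proposition B.1

We may assume that the left queries are orthonormal, and likewise the right queries. Collect them as the columns of $W$ and $V$. Put $\Lambda=1000rs/k$. The hypotheses give
$$\Lambda\le\tfrac12,\qquad M\Lambda=O(r).$$

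For fixed $S$, *stop* the algorithm just before answering a query that would make $\|V_S\|_F^2>\Lambda$. Here $V_S$ consists of the rows of $V$ belonging to $S$.

Fix $i\in S$ and regard it as the first block of $\Gamma$. Let $\mathbb P_\tau$ be the law obtained by replacing $\Gamma$ with $\Gamma_\tau=(1-\tau)\Gamma+\tau\Gamma'$. Under $\mathbb P_1$, block $i$ is distributed like an inactive block. We will show that every event $\mathcal E$ determined by the stopped transcript satisfies
$$\mathbb P_0(\mathcal E)\le16\,\mathbb P_1(\mathcal E)+17k^{-3}.\tag{3}$$

### C.1 What adaptive products reveal about a polynomial

Let $G$ be a standard Gaussian matrix with $M$ rows and columns $G_c$, some of which are *marked*. Colons denote Wick products: in each monomial, a power of an entry is replaced by the monic Hermite polynomial of that degree. Differentiation commutes with this operation.

For a tensor $f$ indexed by $2g+e$ marked columns, define the tensor
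$$N(f)_{\mu_1,\dots,\mu_e}=\sum_cf(c)\ {:}\prod_{h=1}^g\langle G_{c_{2h-1}},G_{c_{2h}}\rangle\prod_{h=1}^eG_{\mu_h,c_{2g+h}}{:}$$
and say that it has type $(g,e)$. Tensors carry the Euclidean norm, and $\|\cdot\|_q$ is the $L^q$ norm.

**Lemma C.1** *Suppose an adaptive algorithm makes at most $r$ products with $G$ or $G^\top$, with orthonormal queries on each side. Suppose its right queries always have total squared weight at most $\lambda$ on the marked columns. Then for $q\ge2$,*
$$\big\|\mathbb E[N(f)\mid\text{transcript}]\big\|_q\le(q\log_2(2r))^{C(g,e)}(r+M\lambda)^{(g+e)/2}\|f\|.$$

**Proof.** We use three standard facts, valid for $q\ge2$ and Hilbert-valued martingales.

1. A martingale starting at 0 has $L^q$ norm at most $O(q)$ times the sum of the $L^q$ norms of its conditional square function and its largest increment [14].
2. For nonnegative $Y_t$, we have $\|\sum_t\mathbb E_{t-1}Y_t\|_{q/2}\le q\|\sum_tY_t\|_{q/2}$. This is the dual of Doob's inequality.
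3. The maximal function and the square function have $L^q$ norm at most $q$ times that of the final value (Doob's inequality and [4]).

Induct on the degree $2g+e$. Degree zero is trivial, and in positive degree $N=N(f)$ has mean zero.

Let $\mathbb E_t$ be expectation given the first $t$ answers. Let $\Pi_t$ project the space of matrices onto the directions newly measured at step $t$. These projections are predictable and mutually orthogonal. Given the past, the unmeasured part of $G$ is standard Gaussian.

Given the past, the increment $\mathbb E_tN-\mathbb E_{t-1}N$ is a centered polynomial of bounded degree in $\Pi_tG$. Its gradient is $\Pi_t\mathbb E_t\nabla N$. The Gaussian Poincaré inequality bounds its conditional variance by $\mathbb E_{t-1}\|\Pi_t\mathbb E_t\nabla N\|^2$. Hypercontractivity bounds its conditional $L^q$ norm by $q^{O(1)}$ times its conditional standard deviation. Facts 1 and 2 now give
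$$\|\mathbb E_rN\|_q\le q^{O(1)}\Big\|\Big(\sum_t\|\Pi_t\mathbb E_t\nabla N\|^2\Big)^{1/2}\Big\|_q.\tag{4}$$

The derivative in the entry $(\mu,c)$ is a sum of $2g+e$ terms. Each involves a slice $f_c$ of $f$, with $\sum_c\|f_c\|^2=\|f\|^2$. By Minkowski's inequality, the induction hypothesis therefore applies to the whole family $(N(f_c))_c$, with $\|f\|$ on the right. There are two kinds of terms.

*Differentiating a single entry.* The term is $\mathbf 1_{\mu=\mu_h}N(f_c)$, where $N(f_c)$ has type $(g,e-1)$. Put $B_t=(\mathbb E_tN(f_c))_c$. A left query contributes at most $\|B_t\|^2$ to the sum in (4). A right query of marked weight $\lambda_t$ contributes at most $M\lambda_t\|B_t\|^2$. The sum is thus at most $(r+M\lambda)\max_t\|B_t\|^2$. Fact 3 and induction give the required bound.

*Differentiating an inner product.* The term is $N(f_c)$ of type $(g-1,e+1)$, with $\mu$ as the new free index. Let $B_t$ again be its martingale. Write $B_t-B_0$ as a sum of increments $B_I$ over dyadic intervals, with at most one interval of each length. Orthogonality of the $\Pi_t$ gives, pathwise,
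$$\sum_t\|\Pi_tB_t\|^2\le(2+\log_2r)\Big(\|B_0\|^2+\sum_I\|B_I\|^2\Big).$$
Apply Fact 3 at each dyadic length, and then the induction hypothesis. The value of $g+e$ is unchanged, so the required bound follows. ∎

### C.2 Interpolation

**Lemma C.2** *Let $q=\lceil3\ln k\rceil$ and $0<\tau\le1$. Every event $\mathcal E$ of the stopped transcript satisfies*
$$\Big|\frac d{d\tau}\mathbb P_\tau(\mathcal E)\Big|\le(\log k)^{O(1)}\Big(\sqrt{r/d}+\tau^{-1}\sqrt{r^j/d^{j-1}}\Big)\,\mathbb P_\tau(\mathcal E)^{1-1/q}.$$

**Proof.** Let $\xi_c$ and $\eta_c$ be the columns of $\Xi_S$ and $\Xi_S\Gamma_\tau^{-1}$. Put
$$R_{cc'}=\eta_c\eta_{c'}^\top-(\Gamma_\tau^{-1})_{cc'}I_M.$$
Differentiating the Gaussian density gives $\frac d{d\tau}\mathbb P_\tau(\mathcal E)=\mathbb E[\mathbf1_{\mathcal E}\psi]$, where
$$\psi=\tfrac12\sum_{c,c'}(\Gamma'-\Gamma)_{cc'}\operatorname{tr}R_{cc'}.$$
We replace $\psi$ by a function with the same conditional expectation given $X$.

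*Step 1: the observable statistics.* Because of the Haar rotations, the conditional law of $X$ given $(\Xi_S,Z_S)$ depends only on
$$\xi_{h,0}\quad\text{and}\quad H_h=Z_hZ_h^\top+\sum_{a\ge1}\xi_{h,a}\xi_{h,a}^\top\qquad(h\in S).$$
By uniqueness of Fourier–Laplace transforms, it suffices to match expectations against
$$F=\exp\sum_{h\in S}\big(\mathrm i\langle\theta_h,\xi_{h,0}\rangle-\tfrac12\operatorname{tr}T_hH_h\big),\qquad T_h\succeq0.$$

Write $\mathbb E^F[\cdot]=\mathbb E[F\,\cdot]/\mathbb EF$ and $U_h=T_h(I+T_h)^{-1}$. This functional factors over $\Xi_S$ and the individual columns of the $Z_h$. For a column $z$ of $Z_h$ it gives $\mathbb E^F[I-zz^\top]=U_h$.

For a word $\mathcal U=U_{h_1}\cdots U_{h_p}$, let $\widehat{\mathcal U}$ be the average of $\prod_{a=1}^p(I-z_az_a^\top)$ over all choices of distinct columns, with $z_a$ taken from $Z_{h_a}$. It depends only on the sequence $h_1,\dots,h_p$ and not on $F$, and $\mathbb E^F\widehat{\mathcal U}=\mathcal U$.

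*Step 2: a recursion.* Let $Y$ be the symmetric matrix with blocks $Y_{cc'}=-\mathbb E^FR_{cc'}$. Let $\mathbf T$ be block diagonal, equal to $T_h$ at $(h,a)$ for $a\ge1$ and to zero at depth 0. Let $\theta$ equal $\theta_h$ at $(h,0)$ and zero elsewhere.

Identify $\Gamma_\tau$ with $\Gamma_\tau\otimes I_M$, and put $v=(I+\mathbf T\Gamma_\tau)^{-1}\theta$. Completing the square gives
$$Y=(I+\mathbf T\Gamma_\tau)^{-1}\mathbf T+vv^\top.$$
With $\Delta=\Gamma_\tau-I$, this says $(I+\mathbf T+\mathbf T\Delta)Y=\mathbf T+\theta v^\top$. So for an index $c$ of positive depth in block $h$,
$$Y_{cc'}=U_h\Big(\mathbf1_{c=c'}I-\sum_u\Delta_{cu}Y_{uc'}\Big).\tag{5}$$
Transposing gives the analogous identity for the second index.

Let $c,c'$ have depths $a,b$, with $(\Gamma'-\Gamma)_{cc'}\neq0$. By (H1), each use of (5) lowers the depth by at most one. We may therefore expand $a$ times in the first index and $b$ times in the second. By (H2), $a+b\ge j-1$.

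It follows that $\mathbb E^F\psi$ is a linear combination of

- terms $\operatorname{tr}\mathcal U$, with word length $1\le p\le2\ell$;
- terms $\operatorname{tr}(\mathcal UY_{uu'})$, with word length $j-1\le p\le2\ell$.

The coefficients do not depend on $F$, and by (H1) and (H2) their absolute sum is $O(1)$.

Define $\tilde\psi$ by replacing these terms with $\operatorname{tr}\widehat{\mathcal U}$ and $-\operatorname{tr}(\widehat{\mathcal U}R_{uu'})$. Then $\mathbb E^F\tilde\psi=\mathbb E^F\psi$ for every $F$. Hence $\mathbb E[\mathbf1_{\mathcal E}\tilde\psi]=\mathbb E[\mathbf1_{\mathcal E}\psi]$.

*Step 3: applying Lemma C.1.* Condition on the rotations and write $X=GB$. Here $G$ is standard Gaussian, and its marked columns are those of $\Xi_S\Gamma_\tau^{-1/2}$ and $Z_S$. The matrix $B$ is block diagonal with respect to $S$ and its complement. It has norm $O(1)$, and its part outside $S$ has inverse of norm $O(1)$.

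Since $\|V_S\|_F^2\le\Lambda\le\frac12$, the least singular value of $BV$ is bounded below by a constant. So an orthonormal basis of the range of $BV$ has marked weight $O(\Lambda)$. Lemma C.1 applies with $r+M\lambda=O(r)$.

The term $\operatorname{tr}\widehat{\mathcal U}$ has type $(p,0)$, with $\|f\|^2=O(d^{-p})$.

The term $\operatorname{tr}(\widehat{\mathcal U}R_{uu'})$ is, up to sign, an average of Wick products
$${:}\langle\eta_{u'},z_1\rangle\langle z_1,z_2\rangle\cdots\langle z_p,\eta_u\rangle{:}.$$
It has type $(p+1,0)$. Since $\Gamma_\tau\succeq\tau\Gamma'$, (H3) gives $(\Gamma_\tau^{-1})_{uu}\le A/\tau$. Hence $\|f\|^2=O(\tau^{-2}d^{-p})$.

Lemma C.1 now bounds the $L^q$ norm of the conditional expectation of $\tilde\psi$ given the rotations and the stopped transcript. Hölder's inequality and $r\le d$ finish the proof. ∎

### C.3 The singular endpoint

Lemma C.2 does not reach $\tau=0$, where the system becomes exactly solvable. The next lemma covers the remaining interval.

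**Lemma C.3** *There is a constant $C_1$ such that, for $\tau_0=k^{-C_1}$, the stopped transcripts under $\mathbb P_0$ and $\mathbb P_{\tau_0}$ have total variation distance at most $k^{-3}$.*

**Proof.** All dimensions are $k^{O(1)}$. The exponents hidden below do not depend on $C_1$.

*Step 1: reduction to one column.* Let $c$ be the index in (H4). The other columns of $\Xi_S$ have covariance $\succeq I/(As)$ under $\mathbb P_0$. They can therefore be coupled to agree under the two laws, except with probability $k^{O(1)}\tau_0$.

Given these columns, column $c$ is a linear function of them under $\mathbb P_0$. Under $\mathbb P_{\tau_0}$, the regression coefficients and the conditional variance change by at most $k^{O(1)}\tau_0$. So, except with probability $k^{-5}$, the two values $a,a'$ of this column satisfy
$$\|a\|\le k^{O(1)},\qquad\|a-a'\|\le k^{O(1)}\sqrt{\tau_0}.$$

Let $Z$ be the noise matrix of the block containing $c$. Factor that block's rotation into a Haar matrix $O\in O(D+1)$, acting on $[a,Z]$, and an independent Haar matrix. Condition on everything except $O$, $Z$ and the Gaussian entries outside $S$. Then
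$$X=X_0+Y_aB+GB',\qquad Y_a=[a,Z]O.$$
Here $X_0$ is fixed and $B$ embeds isometrically into one block of $S$. The matrix $G$ is standard Gaussian, and $B'$ maps onto the columns outside $S$ with singular values $\Theta(1)$. It remains to compare $a$ with $a'$.

*Step 2: the likelihood.* First take fixed queries $W,V$ with $\|V_S\|_F^2\le\Lambda$, where $W$ has $p$ columns. Put $\alpha=W^\top a$ and $R=W^\top Y_a$, and let $u$ be the transposed first row of $O$.

The law of $R$ is invariant under right rotations, and $RR^\top-\alpha\alpha^\top$ is Wishart with $D$ degrees of freedom. Up to a factor independent of $a$, the density of $R$ is therefore
$$e^{\|\alpha\|^2/2}\big(1-\|R^+\alpha\|^2\big)_+^{(D-p-1)/2},\tag{6}$$
where $R^+$ is the pseudoinverse. Since $Ru=\alpha$, invariance also gives
$$u=R^+\alpha+\sqrt{1-\|R^+\alpha\|^2}\ \omega,\tag{7}$$
with $\omega$ uniform on the unit sphere of $\ker R$.

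The remaining information consists of $W^\top G$, whose law does not involve $a$, and $W_\perp^\top(X-X_0)V$. Given $u$, the latter is independent of the left answers and has independent Gaussian rows. Its mean is $W_\perp^\top au^\top BV$, and its row covariance is
$$V^\top\big(B^\top(I-uu^\top)B+B'^\top B'\big)V,$$
which has eigenvalues $\Theta(1)$.

Let $\mathcal L_a$ be the product of this Gaussian density and (6), with $u$ given by (7). It is the joint density of the answers and $\omega$ with respect to a measure independent of $a$.

These densities, and the conditional laws they determine, are continuous in the answers wherever $R$ has full rank and the density is positive. Bayes' rule therefore holds at every such point. By induction over the queries, $\mathcal L_a$ is also the likelihood of an adaptive transcript, evaluated at the $W,V$ that the transcript selects.

*Step 3: nondegeneracy.* We claim that $\sigma_{\min}(W^\top Z)\ge1$, except with probability $k^{-5}$.

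Given $O$, the algorithm queries the standard Gaussian matrix $[Z,G]$. Let $\tilde v_t$ be its orthonormalized right queries to this matrix. As in Lemma C.2, they have total squared weight $O(\Lambda)$ on the columns of $Z$.

Generate the new part of each answer by projecting a fresh standard Gaussian vector, called $g_t$ for a left query and $h_t$ for a right query. For a left query $w_t$,
$$w_t^\top[Z,G]=g_t^\top+\sum_{\text{right }t'<t}\big(\langle w_t,h_{t'}\rangle-\langle g_t,\tilde v_{t'}\rangle\big)\tilde v_{t'}^\top.$$

The following bounds hold together with probability at least $1-k^{-5}$.

- The coefficients $\langle w_t,h_{t'}\rangle$ form a triangular truncation of a matrix of norm $O(\sqrt M)$. Truncation increases the norm by at most $O(\log2r)$ [11].
- The coefficients $\langle g_t,\tilde v_{t'}\rangle$ form a submatrix of a triangular $r\times r$ array of independent standard Gaussians, of norm $O(\sqrt M)$.
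- The vectors $g_t$, restricted to the columns of $Z$, form a matrix with least singular value at least $\sqrt D/2$.

So $W^\top Z$ differs from the last matrix by $O(\sqrt{M\Lambda}\log2r)\le\sqrt D/4$ in norm. This proves the claim.

*Step 4: comparison.* On this event, $RR^\top\succeq I+\alpha\alpha^\top$. Consequently
$$\|R^+\|\le1,\qquad1-\|R^+\alpha\|^2\ge(1+\|\alpha\|^2)^{-1}.$$
Except with a further probability $k^{-5}$, we also have $\|Z\|,\|G\|\le k^{O(1)}$.

At such transcripts and values of $\omega$, the formulas of Step 2 show that $\log\mathcal L_a$ has gradient $k^{O(1)}$ in $a$ throughout a ball of radius $k^{-O(1)}$. For large $C_1$ this gives $\mathcal L_{a'}\ge(1-k^{-5})\mathcal L_a$. Integrating and adding the exceptional probabilities proves the lemma. ∎

### C.4 Completing the proof

Take the constant $C$ in Proposition B.1 large. Integrating Lemma C.2 from $\tau_0$ to 1 gives
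$$\mathbb P_{\tau_0}(\mathcal E)^{1/q}\le\mathbb P_1(\mathcal E)^{1/q}+1/q.$$
Put $\pi=\max\{\mathbb P_1(\mathcal E),k^{-3}\}$. Then $\pi^{1/q}\ge1/e$, so
$$\mathbb P_{\tau_0}(\mathcal E)\le\pi(1+e/q)^q\le16\pi.$$
Together with Lemma C.3, this proves (3).

Let $\lambda_i\le r$ be the squared weight on block $i$ of the right queries in the stopped run, including the unanswered one. It is determined by the stopped transcript. It is also at most the corresponding weight in the unstopped run, and those weights sum to at most $r$.

Now choose $S$ uniformly and $i$ uniformly in $S$. Under $\mathbb P_1$, the law of $X$ depends only on $S\setminus\{i\}$. Given that set and $X$, the index $i$ is uniform among $k-s+1\ge k/2$ blocks. So $\lambda_i$ has mean at most $2r/k$ under this law.

Applying (3) to the events $\{\lambda_i>z\}$ and integrating over $z\in[0,r]$ shows that, on the actual instance,
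$$\mathbb E\sum_{i\in S}\lambda_i\le s\big(32r/k+17r/k^3\big)\le50rs/k.$$
By Markov's inequality, the run is stopped with probability at most $1/20$.

Let $\hat S$ contain the $s$ largest blocks of the output. The same argument, applied to the event that the run is not stopped and $i\in\hat S$, gives
$$\mathbb E\big[\,|\hat S\cap S|\,;\ \text{not stopped}\,\big]\le50s^2/k.$$
An unstopped run therefore has $|\hat S\cap S|\ge s/2$ with probability at most $100s/k\le1/20$.

Finally, normalize the nonzero blocks of $x^*$ to have norm 1. Pair each block of $S\setminus\hat S$ with a block of $\hat S\setminus S$, where the output is at least as large. Each pair contributes at least $1/2$ to $\|x-x^*\|^2$. So $\|x-x^*\|^2\le s/4$ forces $|\hat S\cap S|\ge s/2$. The success probability is thus at most $1/10$. ∎
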